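# Influence Functions for Projection-Pursuit Principal Components: a Short Proof at Elliptical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Ruiz-Gazen (2005) obtained the influence functions of the eigenvalues and eigenvectors defined by successive maximization of a robust scale. Their theorem concerns elliptical distributions whose scatter matrix has distinct eigenvalues, and scales that are twice continuously differentiable under point contamination. We give a short, self-contained proof under the same assumptions. The associated dispersion matrix is treated first, in the basis of the contaminated directions. Each off-diagonal entry then comes from a single plane rotation, and one linear identity yields both the eigenvalues and the eigenvectors. No Lagrange multipliers, generalized inverses or recursion over the components are needed, and the existence of the influence functions is proved along the way.

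**Key words:** Dispersion matrix, Elliptical distribution, Influence function, Principal Components Analysis, Projection-Pursuit, Robustness.

**AMS subject classifications:** 62F35, 62H25

## 1 Introduction

A few atypical observations are enough to distort the directions of largest variance in a data set. Robust versions of Principal Components Analysis (PCA) address this problem, and two of the main constructions have led to rather different influence function calculations.

In the first, one diagonalizes a robust scatter matrix. Once the influence function of that matrix is known, those of its eigenvalues and eigenvectors follow by elementary perturbation theory. This was done by Critchley (1985) for the ordinary covariance matrix and by Croux and Haesbroeck (2000) for robust scatter matrices.

The second is the Projection-Pursuit (PP) method of Li and Chen (1985), in which a robust scale of the projected data is maximized over one direction after another. Its influence functions at elliptical models with distinct eigenvalues were found, for smooth scales, in Theorem 1 of Croux and Ruiz-Gazen (2005). Their proof sets up a Lagrangian for the $k$th direction and differentiates the stationarity equation with respect to the amount of contamination, taking the differentiability of the maximizers for granted. The resulting singular linear system is solved with a generalized inverse, which leaves a recursion involving the first $k-1$ directions. The eigenvalues require a further calculation, and the dispersion matrix comes last.

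Related results cover the asymptotic distribution of the estimators (Cui, He and Ng 2003), common principal components (Boente, Pires and Rodrigues 2002, 2006) and functional data (Bali and Boente 2015). These papers deal with more general problems. Our comparison is with the proof of Croux and Ruiz-Gazen, the shortest derivation of the theorem known to us.

In this note we prove their theorem by treating the second construction like the first. By definition, the PP directions are exact eigenvectors of the dispersion matrix that Li and Chen build from them. We observe that the difference between this matrix and the model scatter matrix can be computed to first order *before the directions have been located*, if it is written in the basis of those directions. The convergence of the directions, their differentiability and the formulas then all follow from one identity.

The formulas are those of Croux and Ruiz-Gazen, and the individual tools are familiar. The equation given by a plane rotation is one coordinate of their Lagrange condition. Estimating equations of the same kind occur in deflation-based independent component analysis (Ollila 2010; Miettinen et al. 2015). Regarding approximate eigenvectors as exact eigenvectors of a nearby matrix is the viewpoint of backward error analysis (Wilkinson 1965), and our last step is the perturbation argument mentioned above. What we contribute is the way these tools are combined.

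Section 2 defines the functionals and Section 3 states the theorem. Some conclusions are drawn in Section 4. The proofs, which use only calculus and linear algebra, are in the Appendix.

## 2 The Functionals and the Model

Let $S\ge 0$ be a scale functional, so that

$$S(cY+b)=|c|\,S(Y) \tag{2.1}$$

for real $b$ and $c$, where a random variable stands for its distribution. If $X$ has distribution $G$ on $\mathbb R^p$, write $G^a$ for the distribution of $a^tX$. For $k=1,\dots,p$, the PP eigenvector $v_{S,k}(G)$ is a maximizer of $S(G^a)$ among the unit vectors $a$ orthogonal to $v_{S,1}(G),\dots,v_{S,k-1}(G)$. The PP eigenvalues and dispersion matrix are

$$\lambda_{S,k}(G)=S^2\big(G^{v_{S,k}(G)}\big),\qquad C_S(G)=\sum_{k=1}^p\lambda_{S,k}(G)\,v_{S,k}(G)\,v_{S,k}(G)^t. \tag{2.2}$$

Each maximization is over a subset of the preceding domain. Hence the $\lambda_{S,k}(G)$ are the eigenvalues of $C_S(G)$ in nonincreasing order.

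The model distribution $H$ is elliptical, with density

$$\det(\Sigma)^{-1/2}\,g\big((x-\mu)^t\Sigma^{-1}(x-\mu)\big)$$

and $\Sigma$ positive definite. The functionals are unaffected by translations, so we take $\mu=0$. The following standard fact (see Li and Chen 1985) is all that we need about $H$. For completeness it is proved in the Appendix.

**Lemma 1.** *Put $\sigma(a)=\sqrt{a^t\Sigma a}$. There is a univariate distribution $F_0$ such that, for every $a$, $H^a$ is the distribution of $\sigma(a)Y$ with $Y\sim F_0$.*

As usual, the scale is normalized by $S(F_0)=1$. Suppose that $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_p>0$ and orthonormal eigenvectors $v_1,\dots,v_p$. Then

$$S^2(H^a)=a^t\Sigma a=\sum_{j=1}^p\lambda_j(a^tv_j)^2,$$

whose successive maximizers are $\pm v_1,\dots,\pm v_p$. Since the sign of a direction is arbitrary, we always choose it so that $v_k^t\,v_{S,k}(G)\ge0$. Thus $v_{S,k}(H)=v_k$, $\lambda_{S,k}(H)=\lambda_k$ and $C_S(H)=\Sigma$.

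## 3 Influence Function

Let $\Delta_x$ be the point mass at $x$ and put $H_\varepsilon=(1-\varepsilon)H+\varepsilon\Delta_x$. Following Hampel et al. (1986), a functional $T$ has influence function

$$\mathrm{IF}(x;T,H)=\lim_{\varepsilon\downarrow0}\frac{T(H_\varepsilon)-T(H)}{\varepsilon}. \tag{3.1}$$

We abbreviate the influence function of the scale to $\psi(y)=\mathrm{IF}(y;S,F_0)$. Its derivative $\psi'$ is the function $\mathrm{IF}_1$ of Croux and Ruiz-Gazen. Derivatives with respect to $\varepsilon$ at $0$ are taken from the right.

**Theorem 1** (Croux and Ruiz-Gazen 2005). *Let $H$ be elliptical with center $0$, and let its scatter matrix $\Sigma$ have eigenvalues $\lambda_1>\dots>\lambda_p>0$ and orthonormal eigenvectors $v_1,\dots,v_p$. Let $S$ be a scale functional with $S(F_0)=1$ for which*

$$s(\varepsilon,y)=S\big((1-\varepsilon)F_0+\varepsilon\Delta_y\big)$$

*is twice continuously differentiable at every point $(0,y)$. Take any $x\in\mathbb R^p$ and write $x_j=x^tv_j$. Then, for $k=1,\dots,p$, the following influence functions exist and satisfy*

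$$\mathrm{IF}(x;\lambda_{S,k},H)=2\lambda_k\,\psi\Big(\frac{x_k}{\sqrt{\lambda_k}}\Big), \tag{3.2}$$

$$\mathrm{IF}(x;v_{S,k},H)=\sum_{j<k}\frac{\sqrt{\lambda_j}}{\lambda_k-\lambda_j}\,\psi'\Big(\frac{x_j}{\sqrt{\lambda_j}}\Big)\,x_k\,v_j+\sum_{j>k}\frac{\sqrt{\lambda_k}}{\lambda_k-\lambda_j}\,\psi'\Big(\frac{x_k}{\sqrt{\lambda_k}}\Big)\,x_j\,v_j. \tag{3.3}$$

*Moreover, $\mathrm{IF}(x;C_S,H)$ exists and is the symmetric matrix $D$ determined by*

$$v_k^tDv_k=2\lambda_k\,\psi\Big(\frac{x_k}{\sqrt{\lambda_k}}\Big),\qquad v_j^tDv_k=\sqrt{\lambda_j}\,\psi'\Big(\frac{x_j}{\sqrt{\lambda_j}}\Big)\,x_k\quad(j<k). \tag{3.4}$$

The proof shows that the maximizers at $H_\varepsilon$ exist for small $\varepsilon$. It applies to any choice of them that obeys the sign convention, so neither their uniqueness nor their continuity in $\varepsilon$ has to be assumed.

In terms of $D$, formulas (3.2) and (3.3) read

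$$\mathrm{IF}(x;\lambda_{S,k},H)=v_k^tDv_k,\qquad \mathrm{IF}(x;v_{S,k},H)=\sum_{j\ne k}\frac{v_j^tDv_k}{\lambda_k-\lambda_j}\,v_j, \tag{3.5}$$

and we prove them in this form. These are the usual expressions for PCA based on a scatter matrix, so everything specific to projection-pursuit is contained in (3.4). In each pair of directions the earlier one is optimized, while the later one must stay orthogonal to it. This is why $\psi'$ is always evaluated at the coordinate with the smaller index, and why (3.3) splits into two sums.

For example, the standard deviation has $\psi(y)=(y^2-1)/2$. Then (3.4) gives $D=xx^t-\Sigma$, and (3.5) returns the formulas of Critchley (1985).

## 4 Conclusion

Under the assumptions of Theorem 1, the influence functions of the PP eigenvalues and eigenvectors follow from that of the dispersion matrix, which can be computed directly. The only equation to be solved is the scalar linear equation (5.4) below. All components are handled at once, and no maximizer is differentiated. The existence of the limits therefore requires neither an implicit function theorem nor a consistency theorem for the maximizers. The smoothness of the scale is used only through the first-order expansions (5.2) and the continuity of $\psi$ and $\psi'$.

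## 5 Appendix

**Proof of Lemma 1:** If $X\sim H$, then $Z=\Sigma^{-1/2}X$ has the orthogonally invariant density $g(\|z\|^2)$. Hence $a^tX=(\Sigma^{1/2}a)^tZ$ is distributed as $\|\Sigma^{1/2}a\|\,Z_1=\sigma(a)Z_1$. Take for $F_0$ the distribution of $Z_1$. $\square$

**Proof of Theorem 1:** Fix $x$, and put $y(a)=a^tx/\sigma(a)$ and $h_\varepsilon(y)=s^2(\varepsilon,y)$. By Lemma 1, $H_\varepsilon^a$ is the distribution of $\sigma(a)Y$ with $Y\sim(1-\varepsilon)F_0+\varepsilon\Delta_{y(a)}$. By (2.1), the function to be maximized is therefore

$$S^2(H_\varepsilon^a)=\sigma^2(a)\,h_\varepsilon(y(a)). \tag{5.1}$$

Since $s(0,y)=1$, we have $h_0=1$ and $h_0'=0$. The $\varepsilon$-derivatives of $h_\varepsilon(y)$ and $h_\varepsilon'(y)$ are jointly continuous at each $(0,y)$, where they equal $2\psi(y)$ and $2\psi'(y)$. So $\psi$ and $\psi'$ are continuous, and the mean value theorem gives

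$$h_\varepsilon=1+2\varepsilon\psi+o(\varepsilon),\qquad h_\varepsilon'=2\varepsilon\psi'+o(\varepsilon), \tag{5.2}$$

uniformly on bounded intervals. Both $\sigma(a)$ and $y(a)$ are smooth and bounded on the unit sphere. For small $\varepsilon$, (5.1) is thus differentiable there, and the successive maxima are attained.

Suppressing $\varepsilon$ from the notation, write

$$u_k=v_{S,k}(H_\varepsilon),\quad \ell_k=\lambda_{S,k}(H_\varepsilon),\quad \sigma_k=\sigma(u_k),\quad y_k=y(u_k),\quad C=C_S(H_\varepsilon),\quad E=C-\Sigma.$$

*The dispersion matrix:* We compute the symmetric matrix $E$ in the orthonormal basis $u_1,\dots,u_p$, in which $C$ is diagonal. By (5.1) and (5.2),

$$u_k^tEu_k=\ell_k-\sigma_k^2=2\varepsilon\,\sigma_k^2\,\psi(y_k)+o(\varepsilon). \tag{5.3}$$

Now let $j<k$ and put $c=u_j^t\Sigma u_k=-u_j^tEu_k$. The unit vectors $a=u_j\cos\theta+u_k\sin\theta$ are orthogonal to $u_1,\dots,u_{j-1}$, so along this circle (5.1) is maximal at $\theta=0$. At that point the $\theta$-derivatives of $\sigma^2(a)$ and $y(a)$ are $2c$ and $x^tu_k/\sigma_j-y_jc/\sigma_j^2$. Setting the derivative of (5.1) to zero gives

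$$\big\{2h_\varepsilon(y_j)-y_jh_\varepsilon'(y_j)\big\}\,c+\sigma_j\,h_\varepsilon'(y_j)\,x^tu_k=0. \tag{5.4}$$

By (5.2), the factor in braces tends to $2$, and

$$u_j^tEu_k=\varepsilon\,\sigma_j\,\psi'(y_j)\,x^tu_k+o(\varepsilon)\qquad(j<k). \tag{5.5}$$

The coefficients of $\varepsilon$ in (5.3) and (5.5) are bounded, wherever the $u_k$ lie on the sphere. Hence the operator norm of $E$ satisfies $\|E\|=O(\varepsilon)$.

*The eigenvalues and eigenvectors:* We first recall why $|\ell_k-\lambda_k|\le\|E\|$ (Weyl 1912). The spans of $v_1,\dots,v_k$ and of $u_k,\dots,u_p$ have dimensions adding up to $p+1$, so they share a unit vector $a$. Then $\lambda_k\le a^t\Sigma a\le a^tCa+\|E\|\le\ell_k+\|E\|$, and exchanging $C$ and $\Sigma$ gives the other bound. In particular $\ell_k\to\lambda_k$.

From $Cu_k=\ell_ku_k$ and $\Sigma v_j=\lambda_jv_j$ we get, for all $j$ and $k$,

$$(\ell_k-\lambda_j)\,v_j^tu_k=v_j^tEu_k. \tag{5.6}$$

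As the $\lambda_j$ are distinct, this shows that $v_j^tu_k=O(\varepsilon)$ for $j\ne k$. By the sign convention,

$$v_k^tu_k=\Big(1-\sum_{j\ne k}(v_j^tu_k)^2\Big)^{1/2}=1+O(\varepsilon^2). \tag{5.7}$$

Thus $u_k\to v_k$, and consequently $\sigma_k\to\sqrt{\lambda_k}$ and $y_k\to x_k/\sqrt{\lambda_k}$. Inserting these limits in (5.3) and (5.5) yields

$$\frac E\varepsilon=\sum_{j,k}\frac{u_j^tEu_k}{\varepsilon}\,u_ju_k^t\longrightarrow D,$$

with $D$ as in (3.4). Finally, divide (5.6) by $\varepsilon$. The cases $j=k$ and $j\ne k$ give, respectively,

$$\frac{\ell_k-\lambda_k}{\varepsilon}\longrightarrow v_k^tDv_k,\qquad \frac{v_j^t(u_k-v_k)}{\varepsilon}\longrightarrow\frac{v_j^tDv_k}{\lambda_k-\lambda_j},$$

while $v_k^t(u_k-v_k)/\varepsilon\to0$ by (5.7). This proves (3.5), which is (3.2) and (3.3). $\square$
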